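# Equity Fairness in Adaptive Submodular Maximization: Tight Bounds for Every Quota Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the approximability of non-monotone adaptive submodular maximization under equity fairness, where the number of items selected from each group must lie between a lower and an upper quota. Suppose that the tightest lower quota lets a $q$ fraction of its group go unselected, and that the upper quotas and the budget force an $r$ fraction of some group to go unselected. Tang and Yuan gave a $q/6$-approximation policy. We show that, unless NP = RP, the best polynomial-time ratio for every fixed choice of quota fractions is $\Theta(q\min\{1+\ln(1/q),1/r\})$. For lower quotas alone, proportional quotas, or an exact cardinality constraint, it is $(1+o(1))\,q\ln(1/q)$ as $q\to0$. All three constraints admit constant ratios in the non-adaptive setting. Moreover, the problem of selecting all but one of $n$ items cannot be approximated within a factor $n^{1-\varepsilon}$, even if the utility function is both adaptive submodular and submodular in every realization.

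## 1. Introduction

Adaptive submodularity (Golovin and Krause 2011a) describes diminishing returns when items are selected one at a time and each selection reveals information. Much of its appeal is that guarantees for choosing sets tend to carry over to policies. Constant ratios survive under cardinality, matroid and knapsack constraints, with or without monotonicity (Golovin and Krause 2011b, Gotovos et al. 2015, Amanatidis et al. 2020, Tang 2021, 2022).

Tang and Yuan (2022) extended this program to fairness constraints, which are not closed under taking subsets. They obtained a constant ratio for *group equality*, which asks for nearly equal counts from all groups. They also considered *equity fairness*, which prescribes a range $[\underline\gamma_i,\overline\gamma_i]$ for the count from each group $V_i$. There their ratio is $q/6$, where $q=1-\max_i\underline\gamma_i/|V_i|$.

In the non-adaptive setting the factor $q$ can often be avoided. If most items must be selected, one optimizes over the few that are left out. A policy cannot work this way, because it learns only from the items that it selects. Consider a retailer that must discontinue 99% of its products and observes the effect of each withdrawal. Can it efficiently find a sequence of decisions that is nearly as good as the best one? We show that in general it cannot, and we determine the loss for every system of quota fractions.

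**Additional notes on the parameters.** Besides $q$, the answer depends on the least number $r$ such that some feasible set leaves out at most an $r$ fraction of every group. Lower quotas alone give $r=0$. An exact cardinality constraint gives $r=q$, and quotas proportional to group sizes give $r\le q$. Reading $1/0$ as $\infty$, we write
$$\rho=q\cdot\min\{1+\ln(1/q),\ 1/r\}.$$

### 1.1. Our Contributions

Table 1 summarizes the results. All hardness results assume NP $\ne$ RP.

- We first design a two-round policy whose ratio is $(1-o(1))\,q\ln(1/q)$ when $q$ and $r\ln(1/q)$ tend to zero. Together with the policy of Tang and Yuan, it gives the ratio $\rho/48$ for any number of groups of any sizes. No quota is ever violated.
- Then we prove that no ratio above $2\rho$ is possible, for every fixed choice of quota fractions. The leading constant in $q\ln(1/q)$ is also optimal. The hard instances are explicit, and their marginal utilities can be computed exactly in polynomial time.
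- Finally, we prove $n^{1-\varepsilon}$-inapproximability for the constraint $|S|=n-1$. In these instances every realization of the utility is a modular function plus a concave function of $|S|$. To our knowledge, this is the first constraint shown to admit a constant ratio for submodular functions but none for adaptive submodular functions.

| Constraint | Non-adaptive | Adaptive, previous | Adaptive, this paper |
|---|---|---|---|
| any quota fractions | $\Omega(\max\{q,1-r\})$ | $q/6$ | $\Theta(\rho)$ |
| lower quotas only | constant | $q/6$ | $(1+o(1))\,q\ln(1/q)$ |
| proportional quotas or exact cardinality | constant | $q/6$ | $(1+o(1))\,q\ln(1/q)$ |
| all but one item | $1$ | $1/(6n)$ | between $(1-o(1))\frac{\ln n}{n}$ and $n^{\varepsilon-1}$ |

*Table 1. Approximation ratios. The last column describes the best possible ratio.*

### 1.2. Additional Related Works

El Halabi et al. (2020) introduced the parameter $q$ and showed that streaming algorithms need linear memory to beat it. Yuan and Tang (2023) passed to complements to obtain a constant non-adaptive ratio for proportional quotas. El Halabi et al. (2024) extended this to a ratio of $0.401\max\{q,1-r\}$ for general quotas. They also showed that this dependence is necessary in the worst case; see Vondrák (2013) for the related hardness of matroid bases. Hardness inherited from the non-adaptive problem can therefore exclude a constant ratio only when $r$ is close to 1. Recent work on fairness combined with a matroid constraint (Mahabadi et al. 2026, Chekuri et al. 2026) is also non-adaptive.

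We use several earlier ideas. Completing a solution with one of two disjoint sets comes from Tang and Yuan (2022). Our differential inequality has the same form as the one for measured continuous greedy (Feldman et al. 2011), whose bound $te^{-t}$ equals $q\ln(1/q)$ at $t=\ln(1/q)$. We interpolate group counts as Soma and Yoshida (2018) do on the integer lattice. Golovin and Krause (2011a) used secret sharing to prove hardness for utilities that are *not* adaptive submodular. Our main task is to make hidden information valuable while preserving adaptive submodularity.

## 2. Preliminaries and Problem Statement

We write $[m]=\{1,\dots,m\}$ and $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

### 2.1. Adaptive setting

Each item $e$ of a set $V$ of $n$ items has a random state $\Phi(e)$, which is revealed when $e$ is selected. The joint distribution of the states is known. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)$, and we consider only those of positive probability. For a utility function $f(S,\Phi)\ge0$, let
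$$\Delta(e\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\psi].$$
We call $\ell(e\mid\psi)=-\Delta(e\mid\psi)$ the *loss* of $e$. It may be negative.

**Definition 1.** The function $f$ is *adaptive submodular* if $\ell(e\mid\psi)\le\ell(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *pointwise submodular* if $f(\cdot,\phi)$ is submodular for every realization $\phi$.

It suffices to check the first condition when $\psi'$ has one more item than $\psi$. We denote the expected utility of a policy $\pi$ by $f_{avg}(\pi)$.

**Lemma 1** (Tang and Yuan 2022, Lemma 2; Buchbinder et al. 2014, Lemma 2.2).

(a) If $f$ is adaptive submodular, then $g_\psi(S)=\mathbb E[f(\mathrm{dom}(\psi)\cup S,\Phi)\mid\psi]$ is submodular on $V\setminus\mathrm{dom}(\psi)$.

(b) If $g$ is non-negative and submodular, and a random set $A$ contains each item with probability at most $p$, then $\mathbb E[g(A)]\ge(1-p)g(\emptyset)$.

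### 2.2. Quotas and profiles

The set $V$ is partitioned into groups $V_1,\dots,V_m$ of sizes $k_i\ge1$. We are given an adaptive submodular $f$, integer quotas $0\le\underline\gamma_i\le\overline\gamma_i\le k_i$, and a budget $c\ge\sum_i\underline\gamma_i$.

> **P.0** Maximize $f_{avg}(\pi)$ subject to: in every run, the set $S$ selected by $\pi$ satisfies $|S|\le c$ and $\underline\gamma_i\le|S\cap V_i|\le\overline\gamma_i$ for all $i\in[m]$.

This is problem P.3 of Tang and Yuan (2022). Let $\pi^*$ be an optimal policy and $OPT=f_{avg}(\pi^*)$. Define
$$d_i=k_i-\underline\gamma_i,\qquad q=\min_i\frac{d_i}{k_i},\qquad r=\min_{S\text{ feasible}}\ \max_i\frac{|V_i\setminus S|}{k_i}.$$
Put $o_i=\min\{d_i,\lfloor rk_i\rfloor\}$ and $r_i=o_i/k_i\le r$. The value $r$ can be found by trying its $O(n)$ candidates. By the definition of $r$,
$$o_i\le|V_i\setminus S|\le d_i\ \text{ for all } i\quad\Longrightarrow\quad S\text{ is feasible}.\tag{1}$$

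A *profile* fixes $m$ and the rational numbers $k_i/n$, $\underline\gamma_i/n$, $\overline\gamma_i/n$ and $c/n$. Within a profile we take $n$ divisible by a suitable constant, so that no rounding occurs. Then $r$ is the least real number with
$$r\ge1-\overline\gamma_i/k_i\ \text{ for all }i,\qquad\sum_i\min\{d_i,rk_i\}\ge n-c.\tag{2}$$
A group that must be taken entirely can be selected at the outset, and a group that no feasible set meets can be deleted. We therefore consider profiles with $q>0$ and $r<1$.

Let $\rho^*$ be the supremum of the ratios achieved on a profile by randomized polynomial-time policies with access to $\Delta$. In the hardness results, the policy also receives a complete description of the instance.

## 3. Adaptive Submodular Maximization with Equity Fairness

Until Section 3.3, assume $0<q\le1/100$ and $r\le1/8$. Let $\lambda=\ln(1/q)$ and $x_0=\lambda q<1/2$.

### 3.1. Design of $\pi^f$

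For $z\in[0,1]^m$, define a random set $T(z)$ as follows. Independently for each $i$, round $z_ik_i$ up or down so as to preserve its mean, and take a uniformly random subset of $V_i$ of that size.

The *blind policy* $\pi^0$ selects $V\setminus T(\bar z)$, where $\bar z_i=\max\{q,r_i\}$. For $x\in[x_0,1/2]$, the *sifting policy* $\pi^x$ has three phases.

1. Draw $T=T(z(x))$, where $z(x)_i=x+2r_i$. Select $V\setminus T$ and observe its partial realization $\psi$.
2. Among the items of $T\cap V_i$ with positive loss $\ell(e\mid\psi)$, let $B_i$ contain the $d_i$ with the largest loss, or all of them if there are fewer.
3. In $(T\cap V_i)\setminus B_i$, choose disjoint sets $X_i,Y_i$, each of size $\max\{o_i-|B_i|,0\}$. They exist because $|T\cap V_i|\ge2o_i$. Let $B,X,Y$ be the unions over all groups. Toss a fair coin to leave out either $B\cup X$ or $B\cup Y$, and select everything else.

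With probability $2/(\lambda+4)$, the final policy $\pi^f$ draws $x$ from the density $x_0/x^2$ on $[x_0,\infty)$ and runs $\pi^x$ if $x\le1/2$. In all other cases it runs $\pi^0$. By (1), $\pi^f$ is feasible.

### 3.2. Performance Analysis

Define
$$g(T)=\mathbb E[f(V\setminus T,\Phi)],\qquad\Gamma(z)=\mathbb E[g(T(z))],\qquad M(x)=\Gamma(z(x)).$$
Let $b(x)\ge0$ be the expectation of $\sum_{e\in B}\ell(e\mid\psi)$ under $\pi^x$. All derivatives below are right derivatives.

We first relate the sifting policy to $b$ and the blind policy to $M$. We then show that $M$ can fall quickly as $x$ decreases only where $b$ is large. Integrating over $x$ gains the logarithmic factor.

**Lemma 2.** The function $\Gamma$ is continuous, piecewise multilinear, and concave along non-negative directions. For $z\in[0,1)^m$ and $T=T(z)$,
$$\mathbb E\sum_{e\in T}\big(g(T)-g(T\setminus\{e\})\big)\ge\sum_iz_i\,\partial_i\Gamma(z).$$

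**Lemma 3.** We have $f_{avg}(\pi^x)\ge b(x)/2$ and $f_{avg}(\pi^0)\ge(1-\max\{q,r\})\,M(x_0)/(\lambda+2)$.

**Lemma 4.** For $x\in[x_0,1/2]$,
$$x\cdot OPT\le(1+8r)M(x)-xM'(x)+b(x).$$

**Theorem 1.** If $0<q\le1/100$ and $r\le1/8$, then
$$f_{avg}(\pi^f)\ge(1-\max\{q,r\})\cdot\frac{\lambda-\ln(2\lambda)}{\lambda+4}\cdot\frac{q\lambda}{1+8r\lambda}\cdot OPT\ \ge\ \frac{\rho}{48}\,OPT.$$

### 3.3. Solving the Case when $q>1/100$ or $r>1/8$

Here $\rho\le8q$. The polynomial-time $q/6$-approximation policy for P.0 of Tang and Yuan (2022, Section 7) therefore has ratio at least $\rho/48$.

## 4. Hardness for Every Profile

Let $W$ be a group that attains $q$. Write $k=|W|$, $d=qk$ and $u=|W\setminus S|$, where $S$ is the set selected so far. Items that a construction does not mention have constant states and do not affect the utility.

### 4.1. Preliminaries

A set of vertices *covers* a hypergraph $\mathcal G$ if it meets every edge. The complement of a cover is an independent set. Let $\mathrm{ind}(\mathcal G)$ be the size of a largest one. Our hypergraphs have at least one edge and no empty edge.

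**Lemma 5** (Dinur et al. 2005; Zuckerman 2007). Fix $\varepsilon>0$.

(a) It is NP-hard to distinguish $N$-vertex hypergraphs that have a cover of size at most $\varepsilon N$ (the YES case) from those with $\mathrm{ind}(\mathcal G)<\varepsilon N$ (the NO case).

(b) It is NP-hard to approximate $\mathrm{ind}(\mathcal G)$ within $N^{1-\varepsilon}$ on $N$-vertex graphs.

Taking disjoint copies preserves both cases of (a), so we may match the number of vertices to the group sizes of any profile.

Suppose that a random variable $\xi$ determines a *label* for each vertex and a sequence of *messages*. Suppose also that message $j$ specifies a set $G_j$ of vertices, called its *gate*. Message $j$ is *due* at $S$ if $G_1\cup\dots\cup G_{j-1}\subseteq S$. The *view* of $S$ consists of the labels of its items and, if $S$ covers $\mathcal G$, the due messages. The next lemma is an application of standard secret sharing (Benaloh and Leichter 1988).

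**Lemma 6.** States can be generated from $\xi$ in randomized polynomial time so that, for every $S$, the states of $S$ determine its view and are conditionally independent of $\xi$ given that view.

We can thus define an instance by its labels and messages. In our instances, a policy that finds a small cover learns which items to leave out. The obstacle is that adaptive submodularity forbids good news: no observation may lower the loss of any item.

### 4.2. An Instance for Lower Quotas

Assume $q<1$, and place $\mathcal G$ on $W$. Fix a constant $\kappa\ge1$ such that $L=1+H_\kappa>1/q$.

1. Color $\kappa$ uniformly random items red and the rest blue. The label of an item is its color.
2. List the blue items in uniformly random order $\sigma_1,\sigma_2,\dots$. Make each one a *mine* independently with probability $1/L$.
3. Independently choose a uniformly random set $P\subseteq W$ of size $\lceil\sqrt k\rceil$.
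4. The first message is $P$, with gate $P$. The following messages name $\sigma_1,\sigma_2,\dots$ in turn and say whether each is a mine. The gate of the message for $\sigma_j$ is empty if $\sigma_j$ is a mine, and is $\{\sigma_j\}$ otherwise.

We classify unselected items as follows, whether or not $S$ is a cover. An item $\sigma_j$ whose message is due is *flagged* if it is a mine, and is the *pointer* otherwise. There is at most one pointer. All other unselected items of $W$ are *hidden*.

Let $s$ and $t$ be the numbers of hidden red and hidden blue items. Set $\iota=1$ if $P\not\subseteq S$ or a pointer exists. Otherwise set $\iota=0$; in this case $t=0$. Let $p_i$ be the probability that $P$ has at most one item in a fixed set of size $i$. With $a(s)=L-H_s$, define
$$F(S)=L\cdot\#\{\text{flagged items}\}+(s+t+\iota)\,a(s),$$
$$f(S,\Phi)=F(S)+\sum_{j=1}^u\ \sum_{i=j+1}^k\frac{2Lp_i}{i}.\tag{3}$$

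A mine acquires its high value only when it is flagged, so learning that an item is not a mine does not lower its loss. The double sum is $o(k)$. It absorbs the small effect of completing a cover.

**Lemma 7.** The function (3) is adaptive submodular, and all its losses are non-negative.

**Lemma 8.** Let $\varepsilon>0$ be sufficiently small. In the YES case, $OPT\ge(1-q-3\varepsilon)k-o(k)$. In the NO case, $OPT\le q(1+\ln(1/q))k+o(k)$.

### 4.3. An Instance for Upper Quotas

Assume $q<r<1$. If $r=1-\overline\gamma_i/k_i$ for some $i$, let $U=V_i$. Otherwise the last inequality of (2) is tight, and we let $U$ be the union of the groups with $d_i\ge rk_i$. This union is non-empty by the minimality of $r$.

Put $N=|U|$. In both cases, $U$ is disjoint from $W$, its groups have $o_i=rk_i$, and every feasible set leaves out at least $rN$ of its items.

Fix $0<\varepsilon<\min\{r,(1-r)/2\}$. Place $\mathcal G$ on $U$, using Lemma 5(a) with the constant $\varepsilon\min_ik_i/n$. Let
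$$p=1-r-2\varepsilon,\qquad\tau=\lceil(1-r+\varepsilon)pN\rceil,\qquad\delta=\min\{1,d/(2N)\}.$$

1. Let $Z$ contain each item of $U$ independently with probability $p$. The only message is $Z$.
2. Independently for $\tau<j\le N$, let $K_j$ be a uniformly random singleton of $W$ with probability $\delta$, and empty otherwise.
3. Split each $K_j$ into $N$ shares, one per item of $U$, so that any $j$ shares determine it and fewer are independent of it (Shamir 1979). The label of an item says whether it is in $Z$ and, if so, lists its shares.

Items of $W$ have constant states. With $s=|S\cap Z|$, define
$$f(S,\Phi)=\big(|S\cap U|-\max\{s-\tau,0\}\big)\frac uk+\frac1\delta\sum_{\tau<j\le s}|K_j\setminus S|.\tag{4}$$

**Lemma 9.** The function (4) is adaptive submodular. In the YES case, $OPT\ge(r-\varepsilon)pN-o(N)$. In the NO case, $OPT\le q(1-r)N+o(N)$.

### 4.4. The Optimal Ratio

Combining the two instances with Section 3 gives our main theorem.

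**Theorem 2.** Assume NP $\ne$ RP. For every profile with $q>0$ and $r<1$,
$$\frac{\rho}{48}\ \le\ \rho^*\ \le\ \min\Big\{1,\ \frac{q(1+\ln(1/q))}{1-q},\ \frac qr\Big\}\ \le\ 2\rho.$$
Moreover, $\rho^*=(1+o(1))\,q\ln(1/q)$ when $q\to0$ and $r\ln(1/q)\to0$.

## 5. Extension: Pointwise Submodular Utilities and Polynomial Hardness

Gotovos et al. (2015) and Amanatidis et al. (2020) assume pointwise submodularity in addition to adaptive submodularity. We next show that lower quotas remain hard under this assumption. The construction uses a single mine, so it also works when $d=1$.

### 5.1. Instance Design

Let $k$ be divisible by 4, put $v=k/2$, and place $\mathcal G$ on $W$. List $W$ in uniformly random order $\sigma_1,\dots,\sigma_k$. Independently draw one of three scenarios. Items that are not blue are red.

| Scenario | Probability | Blue items | Weights $w_e$ |
|---|---|---|---|
| 0 | $4/9$ | $\sigma_1,\dots,\sigma_{v-1}$ | 2 if blue, 1 if red |
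| 1 | $4/9$ | $\sigma_1,\dots,\sigma_v$ | 0 |
| 2 | $1/9$ | $\sigma_1,\dots,\sigma_v$ | $3+v$ for one uniformly random blue item (the mine), 3 for all others |

The label of an item gives its color and whether it is the mine. For $j\le k/4$, message $j$ gives $\sigma_j$ and its label, and has gate $\{\sigma_j\}$. Define
$$f(S,\Phi)=\sum_{e\in W\setminus S}w_e+42\sum_{i=1}^u(H_k-H_{i-1}).\tag{5}$$
This is a modular function plus a concave function of $|S\cap W|$, so it is pointwise submodular.

The scenarios offset good news. An item that a message clears of being the mine is also revealed to be blue, which is costly in scenario 0. A long run of messages without a mine makes scenario 0 more likely relative to scenario 1.

### 5.2. Analysis

**Lemma 10.** The function (5) is adaptive submodular, and all its losses are non-negative.

**Lemma 11.** If $\mathrm{ind}(\mathcal G)\ge2d$, then $OPT\ge\mathrm{ind}(\mathcal G)/72$. For every integer $D$ with $\max\{d,\mathrm{ind}(\mathcal G)+1\}\le D\le k$, we have $OPT\le45D(1+\ln(k/D))$.

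**Theorem 3.** Assume NP $\ne$ RP, and restrict P.0 to utilities that are both adaptive submodular and pointwise submodular.

(a) For every profile with $q>0$, the best polynomial-time ratio is $O(q(1+\ln(1/q)))$, with an absolute implied constant.

(b) For every $\varepsilon>0$, no polynomial-time policy has ratio $n^{\varepsilon-1}$ under the constraint $|S|=n-1$.

**Remark 1.** For the constraint in (b), $q=r=1/n$, so Theorem 1 gives the ratio $(1-o(1))\ln n/n$. The non-adaptive problem is solved exactly by $n$ evaluations.

## 6. Discussion on Group Equality Constraints

Suppose that all groups must contribute equally and the total size must be exactly $c$. This is P.0 with $\underline\gamma_i=\overline\gamma_i=c/m$. By Theorem 2, the best ratio tends to zero as $c/m$ approaches the size of the smallest group from below. The constant ratio of Tang and Yuan (2022) for group equality thus depends on the freedom to select fewer items.

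Our hard instances use correlated states. We leave open the best ratio for independent states. For pointwise submodular utilities, we also leave open the leading constant and the dependence on $r$.

## Appendix A. Missing Proofs

### A.1. Proof of Lemma 2

By Lemma 1(a), and because complementation preserves submodularity, $g$ is submodular. Order each group uniformly at random. For an integer vector $s$, let $G(s)$ be the expected value of $g$ on the set formed by the first $s_i$ items of each group.

Let $D_i(s)$ be the change in $G$ when $s_i$ grows by one. By submodularity, $D_i$ is non-increasing in $s_j$ for $j\ne i$. It is also non-increasing in $s_i$, by submodularity after exchanging positions $s_i+1$ and $s_i+2$ of group $i$.

We may generate $T(z)$ with sizes $s_i=\lfloor z_ik_i+\theta_i\rfloor$, where the $\theta_i$ are independent and uniform on $[0,1)$. Thus $\Gamma$ is continuous and multilinear on each grid cell, and
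$$\partial_i\Gamma(z)=k_i\,\mathbb E[D_i(\lfloor z_ik_i\rfloor,s_{-i})].$$
This is non-increasing in $z$, which gives concavity along non-negative directions.

Given $s$, symmetry shows that group $i$ contributes $s_iD_i(s_i-1,s_{-i})$ to the left side of the lemma, or zero if $s_i=0$. Since $s_i-1\le\lfloor z_ik_i\rfloor$, the contribution is at least $s_iD_i(\lfloor z_ik_i\rfloor,s_{-i})$. By independence, this has expectation $z_i\partial_i\Gamma(z)$. $\square$

### A.2. Proof of Lemma 3

Fix $T$ and $\psi$. For $A\subseteq T$, let $h(A)=\mathbb E[f(V\setminus A,\Phi)\mid\psi]$. This function is non-negative and submodular by Lemma 1(a). Hence
$$h(B\cup X)+h(B\cup Y)\ge h(B)\ge\sum_{e\in B}\big(h(T)-h(T\setminus\{e\})\big)=\sum_{e\in B}\ell(e\mid\psi).$$
Taking expectations proves the first claim.

Let $z'=z(x_0)/(\lambda+2)$. Concavity and non-negativity give $\Gamma(z')\ge M(x_0)/(\lambda+2)$. Also, $z'_i=(\lambda q+2r_i)/(\lambda+2)\le\bar z_i$.

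Put $\theta=\max\{q,r\}$ and $z''=z'+(\bar z-z')/\theta$. Then $z'\le z''\le\bar z/\theta\le\mathbf 1$ and $\bar z=(1-\theta)z'+\theta z''$. Therefore $f_{avg}(\pi^0)=\Gamma(\bar z)\ge(1-\theta)\Gamma(z')$. $\square$

### A.3. Proof of Lemma 4

Let $S^*$ be the set selected by $\pi^*$. Draw $T=T(z(x))$ independently, and let $A=\mathbb E[f(S^*\cup(V\setminus T),\Phi)]$.

First condition on the run of $\pi^*$. The set $V\setminus T$ contains each item with probability at most $1-x$. The two parts of Lemma 1 give $A\ge x\cdot OPT$.

Next select $V\setminus T$ first, observing $\psi$, and then run $\pi^*$ from its beginning. Each newly selected item $e$ has conditional expected loss at least $\ell(e\mid\psi)$. Moreover, $T\setminus S^*$ has at most $d_i$ items in group $i$, so its total loss is at most that of $B$. It follows that
$$A\le M(x)-\mathbb E\sum_{e\in T\cap S^*}\ell(e\mid\psi)\le M(x)-\mathbb E\sum_{e\in T}\ell(e\mid\psi)+b(x).$$
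Given $T$, the mean of $\ell(e\mid\psi)$ is $g(T)-g(T\setminus\{e\})$. By Lemma 2,
$$\mathbb E\sum_{e\in T}\ell(e\mid\psi)\ge xM'(x)+\sum_i2r_i\,\partial_i\Gamma(z(x)).$$

If $r=0$, the last sum vanishes. Otherwise, since $z(x)_i\le3/4$, the point with coordinates $z(x)_i+2r_i/(8r)$ lies in $[0,1]^m$. As $\Gamma$ is non-negative there, concavity shows that the last sum is at least $-8rM(x)$. Combining the inequalities proves the lemma. $\square$

### A.4. Proof of Theorem 1

Let $\eta=8r$. Multiply Lemma 4 by $x_0^{1+\eta}x^{-2-\eta}$ and integrate over $[x_0,1/2]$. The two terms involving $M$ form the derivative of $-(x_0/x)^{1+\eta}M(x)$. Since $M$ and $b$ are non-negative,
$$x_0I\cdot OPT\le M(x_0)+\int_{x_0}^{1/2}b(x)\frac{x_0}{x^2}\,dx,\qquad\text{where } I=\int_0^{\lambda-\ln(2\lambda)}\exp(-\eta t)\,dt.$$
By Lemma 3, $f_{avg}(\pi^f)$ is at least $(1-\max\{q,r\})/(\lambda+4)$ times the right side. The inequality $1-\exp(-t)\ge t/(1+t)$ gives $I\ge(\lambda-\ln(2\lambda))/(1+\eta\lambda)$. This proves the first bound.

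Since $\lambda\ge4.6$, we have $\lambda-\ln(2\lambda)\ge\lambda/2\ge0.267(\lambda+4)$ and $\lambda\ge0.82(1+\lambda)$. Also, $\lambda/(1+8r\lambda)\ge\min\{\lambda,1/r\}/9$. The ratio is therefore at least $\frac78\cdot0.267\cdot0.82\cdot\rho/9>\rho/48$. $\square$

### A.5. Proof of Lemma 6

Encode the messages as bit strings of equal length. For each item $e$ and message $j$, draw an independent uniform string $R_{e,j}$. Encrypt message $j$ by taking its exclusive-or with all $R_{e,j}$ for $e\in G_1\cup\dots\cup G_{j-1}$.

Split the list of ciphertexts into one share per edge of $\mathcal G$, uniformly at random subject to the exclusive-or of the shares being that list. The state of $e$ consists of its label, its strings $R_{e,j}$, and the shares of the edges containing it.

If $S$ is not a cover, it misses a share. Everything it sees other than its labels is then uniform and independent of $\xi$.

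If $S$ is a cover, it recovers the ciphertexts, and the shares reveal nothing further. It can decrypt the due messages in order. Each other ciphertext is masked by a string $R_{e,j}$ with $e\notin S$ that occurs in no other ciphertext. These ciphertexts are therefore uniform and independent of $\xi$ and of the strings held by $S$.

In both cases, the distribution of the states of $S$ given $\xi$ depends only on the view. $\square$

### A.6. Proof of Lemma 7

We first compute the losses under $F$ conditional on the labels of $S$ and the due messages. Under this conditioning, the $s$ red items are a uniform subset of the hidden items. Each hidden blue item is independently a mine with probability $1/L$. Define
$$\Lambda(s)=\begin{cases}a(s)-1,&s\ge1,\\L,&s=0,\end{cases}\qquad\zeta_t=\sum_{i=1}^tL^{-i}\le\frac1{H_\kappa},\qquad\chi(s,t)=a(s)-\zeta_tH_s.$$
Then $0\le\Lambda(s)\le\chi(s,t)\le L$. Neither $\Lambda$ nor $\chi$ decreases when $s$ or $t$ decreases. There are five types of unselected item.

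1. *A hidden item when $\iota=1$, unless it is the only item of $P\setminus S$.* Selecting it makes no new message due. If $s\ge1$, it raises $a(s)$ by $1/s$ with probability $s/(s+t)$. The multiplier of $a$ falls from $s+t+1$ to $s+t$. So the loss is $\Lambda(s)$, and this also holds for $s=0$.
2. *A flagged item.* Its loss is $L$.
3. *The pointer.* Selecting it flags the initial run of mines among the $t$ hidden blue items. The length $J$ of this run has mean $\zeta_t$. The multiplier falls from $s+t+1$ to $s+t-J$, whether or not a new pointer appears. The loss is $a(s)-\zeta_t(L-a(s))=\chi(s,t)$.
4. *The only item of $P\setminus S$.* Selecting it has the effect in case 1 followed by the effect in case 3. Its loss is $\Lambda(s)+\mathbb E[\chi(s',t')]$, where $(s',t')$ are the counts after deleting a uniformly random hidden item.
5. *A hidden item when $\iota=0$.* Here $t=0$, and the loss is $sa(s)-(s-1)a(s-1)=\Lambda(s)+1/s$.

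Every loss is at least $\Lambda(s)$, so the loss of an item of type 1 cannot fall when another item is selected. Items of the other types keep their type until selected, and their formulas do not decrease when $s$ or $t$ decreases. For type 4, couple the random deletions from the old and new collections of colors so that the new remainder is contained in the old one.

The double sum in (3) adds a non-negative amount to every loss in $W$. This amount grows by $2Lp_u/u$ when $u$ falls by one. We have thus verified Definition 1 whenever the earlier set $S$ is a cover.

Now suppose that $S$ is not a cover, so its view contains only colors. Consider the total amount by which the losses listed above exceed $\Lambda(s)$. It is zero if $|P\setminus S|\ge2$, and is at most $L(1+\#\{\text{flagged items}\})$ otherwise. Given $P$ and the colors, the expected number of flagged items is at most $1/H_\kappa\le1$. So the expected total excess is at most $2Lp_u$.

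By symmetry, the loss of each unselected item of $W$ under $F$, given the view, lies in $[\Lambda(s),\Lambda(s)+2Lp_u/u]$. After the next selection in $W$ it is still at least $\Lambda(s)$, whether or not a cover has been completed. The double sum compensates for the possible decrease. $\square$

### A.7. Proof of Lemma 8

In any fixed order of $W$, the second item of $P$ has expected position $2(k+1)/(|P|+1)\le2\sqrt k$. Hence $\sum_ip_i\le2\sqrt k$, and the double sum in (3) is at most $4L\sqrt k$.

*NO case.* Take $\varepsilon\le q$. Every feasible policy reaches a moment when $u=d$, and it has no cover up to that moment. Since losses are non-negative, its expected final utility is at most its expected utility then.

Before that moment, each item selected from $W$ is red with conditional probability $s/u$. So $a(s)$ rises by at most $1/u$ in expectation. It starts at $a(\kappa)=1$, and when $u=d$ we get
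$$\mathbb E[a(s)]\le1+H_k-H_d\le1+\ln(1/q).$$
Given the view, the expected number of flagged items is at most 1. Thus $\mathbb E[F]\le L+(d+1)(1+\ln(1/q))$.

*YES case.* Select a cover $C$ of size at most $\varepsilon k$, read $P$, and select $P$. Then repeatedly select the pointer until $u=d$. In every other group, leave out $o_i$ items.

The pointer can disappear while $u>d$ only if the mines and red items together number more than $qk$. This has probability $o(1)$ because $1/L<q$. In that event, select arbitrary items until $u=d$. The policy is feasible by (1).

When the policy stops following the pointer, each blue item whose message is not due lies in $C\cup P$ or among the $d$ unselected items. For large $k$, the messages of the first $\lfloor(1-q-2\varepsilon)k\rfloor$ blue items are therefore due. At least $(1-q-3\varepsilon)k-o(k)$ of these items lie outside $C\cup P$. Each is a mine with probability $1/L$, independently of the order and of $P$, and then contributes $L$. The exceptional event costs $o(k)$. $\square$

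### A.8. Proof of Lemma 9

The view determines $s$ and all $K_j$ with $j\le s$. The later sets $K_j$ are independent of the view and of $Z$.

Consider selecting $e\in U$. If $e\notin Z$ or $s<\tau$, the first term of (4) grows by $u/k$. Otherwise the first term is unchanged, and the second grows by $|K_{s+1}\setminus S|/\delta$, which has mean $u/k$. Thus $\Delta(e\mid\psi)=u/k$, which never increases.

An item $e\in W$ has loss
$$\frac{|S\cap U|-\max\{s-\tau,0\}}k+\frac1\delta\,\#\{j:\tau<j\le s,\ e\in K_j\}.$$
Neither term decreases as $S$ grows. So $f$ is adaptive submodular.

*NO case.* A feasible policy selects at most $(1-r)N$ items of $U$ and never has a cover. Each selected item of $U$ therefore belongs to $Z$ with conditional probability $p$. The final value of $s$ is stochastically dominated by a binomial variable with parameters $(1-r)N$ and $p$, so $\Pr[s>\tau]=o(1)$. At the end, the first term of (4) is at most $q(1-r)N$. The second is at most $N/\delta$ and vanishes unless $s>\tau$.

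*YES case.* Select the small cover, which has at most $\varepsilon k_i$ items in each group, and read $Z$. By the law of large numbers, the following hold with probability $1-o(1)$:

- each group of $U$ has at most $(p+\varepsilon)k_i$ items in $Z$;
- at most $d$ of the sets $K_j$ are non-empty;
- at least $\delta(r-\varepsilon)pN-o(N)$ sets $K_j$ with $j\le|Z|$ are non-empty.

The first condition lets us select $Z$ while using at most $(1-r)k_i$ items from each group of $U$. We then learn the sets $K_j$ with $j\le|Z|$. Leave out $d$ items of $W$ that include these sets, and $o_i$ items of each other group. If either step is impossible, skip it and complete the solution using (1). The third condition gives the claimed utility. $\square$

### A.9. Proof of Theorem 2

The lower bound is proved in Section 3. For (3) and (4), we can sample $\Phi$ and evaluate $f$ in polynomial time, and $f$ is polynomially bounded. Sections A.6 and A.8 give polynomial-time formulas for $\Delta$. For a non-cover in A.6, one averages over $|P\setminus S|$ and the length of the initial run of mines.

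We can therefore simulate any polynomial-time policy and estimate its expected utility to inverse-polynomial accuracy. If its ratio exceeds the limiting quotient of the NO and YES bounds, this estimate decides the problem in Lemma 5(a). Then NP $\subseteq$ BPP, which implies NP = RP.

Letting $\varepsilon\to0$ in Lemmas 8 and 9 gives $\rho^*\le q(1+\ln(1/q))/(1-q)$ and $\rho^*\le q/r$. These bounds are trivial when $q=1$ and when $r\le q$, respectively.

The minimum in the theorem is at most $2\rho$ if $q\le1/2$. If $q>1/2$, then $2\rho\ge2q>1$. The asymptotic statement follows by comparing the upper bound with the first inequality of Theorem 1. $\square$

### A.10. Proof of Lemma 10

The loss of $e\in W\setminus S$ is $\mathbb E[w_e\mid\psi]+42(H_k-H_{u-1})\ge0$. It suffices to show that selecting another item $e'\in W$ lowers $\mathbb E[w_e\mid\psi]$ by at most $42/(u-1)$.

*The posterior.* Let $j$ be the number of messages in the view. Call an item *exposed* if it belongs to $S\cup\{\sigma_1,\dots,\sigma_j\}$. Only $\sigma_j$ can be exposed and unselected, so the number $h$ of unexposed items of $W$ is $u$ or $u-1$.

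Suppose that no exposed item is the mine. Put
$$\alpha=v+1-\#\{\text{exposed red}\},\qquad\beta=v-\#\{\text{exposed blue}\},\qquad y=\frac{v-j}{v+1}.$$
Then $\alpha,\beta\ge0$, $\alpha+\beta=h+1$, $1/3\le y\le1$, and both $\beta$ and $\alpha y$ are at most $v$.

In scenario 0, there are $\binom h\alpha(v-1-j)!\,(v+1)!$ orders consistent with the view. In each other scenario there are $\binom h\beta(v-j)!\,v!$. In scenario 2 the mine must also be unexposed, which has probability $\beta/v$. The posterior probabilities are thus in proportion
$$\beta\ :\ \alpha y\ :\ \frac{\alpha y\beta}{4v}.$$
Let $Q$ be the sum of these numbers and $P_0=\beta/Q$. The expected weights of an exposed blue item and of an unexposed item are, respectively,
$$\nu=P_0\Big(2+\frac{3\alpha y}{4v}\Big),\qquad\mu=\nu-P_0\,\frac\alpha h\Big(1-\frac y4\Big).$$
We use three properties of these formulas.

(i) We have $\mu\le\nu\le3$. This is immediate.

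(ii) Decreasing $y$ does not decrease $\mu$. If $\alpha=0$ or $\beta=0$, then $\mu$ does not depend on $y$. Otherwise $\alpha,\beta\le h$, and $\partial\mu/\partial y$ has the sign of
$$\frac\alpha4\Big(\frac{3\beta}v+\frac\beta h\Big)-\alpha\Big(2-\frac\alpha h\Big)\Big(1+\frac\beta{4v}\Big)\le0.$$

(iii) Decrease $\alpha$ or $\beta$ by one, and hence $h$ by one, keeping $y$ fixed. Then $\nu$ changes by at most $14/h$. If $h\ge2$, then $\mu$ changes by at most $21/h$.

To prove (iii), mark the new values with primes. We have $0\le Q-Q'\le5/4$ and $Q'\ge h/3$. So
$$|P_0'-P_0|=\frac{|\beta'-\beta+P_0(Q-Q')|}{Q'}\le\frac4h.$$
Since $h\le2v$, it follows that $|\nu'-\nu|\le12/h+3/(4v)\le14/h$. Now let $h\ge2$, so that $\alpha/h\le3/2$. If $P_0'>0$, then $\alpha'\le h'$, which gives $|\alpha'/h'-\alpha/h|\le1/h$. Hence $P_0\alpha/h$ changes by at most $6/h+1/h$, and (iii) follows.

*The effect of selecting $e'$.* If the mine was already exposed, all weights are known and nothing changes. If it becomes exposed now, then $w_e\ge3$, and there is no decrease by (i).

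Otherwise $y$ does not increase, and at most two items become exposed: $e'$ and the item in the last newly read message. If two become exposed, no unselected item was exposed before, since such an item would block new messages. In that case $h=u$. So each application of (iii) below starts with $h\ge u-1$.

- If $e$ was exposed, then $j$ does not change. Apply (iii) once to $\nu$.
- If $e$ remains unexposed, apply (iii) at most twice to $\mu$, and then apply (ii).
- If $e$ becomes exposed, first apply (iii) to $\mu$ for $e'$ if necessary. Then apply (ii), pass from $\mu$ to $\nu$ by (i), and apply (iii) to $\nu$ for $e$.

In each case the decrease is at most $42/(u-1)$. $\square$

### A.11. Proof of Lemma 11

For the upper bound, stop a feasible policy when $u=D$. This does not lower its expected utility, because losses are non-negative. The policy has no cover, so all remaining items of $W$ are unexposed and have expected weight at most 3. The second term of (5) equals $42D(1+H_k-H_D)$. The total is at most $45D(1+\ln(k/D))$.

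For the lower bound, let $I$ be a largest independent set and select $W\setminus I$. While $u>d$ and there is an exposed unselected item that is not the mine, select that item. Then select further items until $u=d$, sparing the mine if it is known. Leave out $o_i$ items in every other group.

With probability $\frac19\cdot\frac12\cdot\frac{|I|}k$, there is a mine that lies in $I$ and in one of the first $k/4$ positions. Given this event, the expected number of earlier items of $I$ is at most $|I|/4$. By Markov's inequality, that number is at most $|I|/2$ with probability at least $1/2$. Since $d\le|I|/2$, the policy then finds the mine and spares it. The mine has weight at least $k/2$, so the expected utility is at least $|I|/72$. $\square$

### A.12. Proof of Theorem 3

Section A.10 gives explicit formulas for $\Delta$, so the simulation in A.9 applies to (5).

(a) We may assume $q\le1/4$. Use Lemma 5(a) with $\varepsilon=q$. In the YES case, $\mathrm{ind}(\mathcal G)\ge k/2\ge2d$, and Lemma 11 gives $OPT\ge k/144$. In the NO case, taking $D=d$ gives $OPT\le45qk(1+\ln(1/q))$. The quotient is $O(q(1+\ln(1/q)))$.

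(b) Let $W=V$ and $d=1$. Let $\mathcal G$ consist of four disjoint copies of a graph with at least one edge. Lemma 11 with $D=\mathrm{ind}(\mathcal G)+1$ gives
$$\frac{\mathrm{ind}(\mathcal G)}{72}\le OPT\le90\,(1+\ln n)\,\mathrm{ind}(\mathcal G).$$
Estimating the utility of a policy with ratio $n^{\varepsilon-1}$ would approximate $\mathrm{ind}(\mathcal G)$ within $O(n^{1-\varepsilon}\ln n)$ in randomized polynomial time. By Lemma 5(b), applied with $\varepsilon/2$, this implies NP = RP. $\square$
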